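\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Gp}{\mathrm{G}_{\rm p}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sQ}{\mathsf{Q}}

\title{\bf Optimal Rounds for High-Dimensional\\ Private Convex Optimization over\\ Public-Private Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public-private network has secure links inside groups of agents, and public links that an eavesdropper reads. We ask how well $n$ agents can minimize the average of their $1$-Lipschitz convex functions over the unit ball of $\R^m$ in $R$ public rounds, when the public transcript must be $(\epsilon,\delta)$-differentially private. Messages, local computation and communication inside a group are unrestricted, and outputs need not be published. Suppose that groups have at most $k$ agents, $n$ is a large multiple of $k$, $\epsilon\le1$, $0<\delta\le(600n^3R^4)^{-1}$ and $m\gtrsim k^2R^3\log(nR)$. We prove that the least worst-case error, over all protocols and all data-independent ways of forming the groups, is of order
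\[
\frac1{\sqrt k}\,\min\Big\{1,\ \frac1R+\frac1\epsilon\sqrt{\frac mn}\Big\},
\]
up to a factor $\sqrt{\log(1/\delta)}$ in the last term only. A uniformly random grouping attains it. Thus, above the error forced by privacy, groups of size $k$ reduce the number of rounds by a factor of order $\sqrt k$ and no more. The same formula holds for fixed groups of size $k$ with i.i.d.\ data. For worst-case data on any fixed disconnected private network, again in high dimension, the round-dependent part of the optimal error is of order $\beta/R$, where $\beta$ is the fraction of agents outside the largest group. The round lower bounds also hold without privacy if the number of public bits is polynomially bounded.
\end{abstract}

\section{Introduction}

A distributed optimization protocol should be accurate, should protect each agent's data, and should finish after few rounds of communication. Privacy and speed conflict even when bandwidth is free. Without privacy, the agents could broadcast their whole cost functions and stop after one round. Differential privacy \cite{DMNS} forbids this, and known private protocols exchange noisy gradients many times.

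Wang, Liu, Manchester and Shi \cite{WLMS} identified the joint achievement of accuracy, efficiency and privacy as a gap in the literature, and introduced public-private networks to address it. A sparse private network, which may be disconnected, is added to a connected public one. Small private components are attractive because a dishonest agent sees only the secure traffic of its own component. The protocols of \cite{WLMS} gain accuracy by running longer, and the authors name this length as a main cost. This raises a design question. \emph{If at most $k$ agents may share a private component, how should the private network be chosen, and how many public rounds can it save?}

We answer this question for Lipschitz convex optimization in high dimension. We use the standard adjacency relation, in which one agent's function is replaced arbitrarily. The basic privacy theorem of \cite{WLMS} instead compares inputs that have the same sum on every private component. Under the standard relation some error is unavoidable on a disconnected private network, and we determine that error as well.

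\subsection{Contributions}

The lower bounds below cover all protocols. They require $\delta\le(600n^3R^4)^{-1}$ and $m\gtrsim k^2R^3\log(nR)$ when $\epsilon\le 1$. For fixed networks with worst-case data, $m\gtrsim R^3\log(nR)$ suffices.

\begin{itemize}
\item A random partition into groups of size $k$ supports a private protocol whose error is $O(1/(R\sqrt k))$ plus a term that does not depend on $R$ (Theorem~\ref{thm:upper}). The agents' functions are arbitrary.

\item No protocol on any network with components of size at most $k$ has error $o(1/(R\sqrt k))$, even for i.i.d.\ data (Theorem~\ref{thm:rounds}). This is the main technical result. It loses no logarithmic factor, so it is informative for the constant-size components that motivate the model. It also holds for non-private protocols with bounded communication.

\item We obtain the three-way trade-off stated in the abstract (Theorem~\ref{thm:design}), and its counterpart for every fixed disconnected private network (Theorem~\ref{thm:fixed}). Both are tight up to constants, apart from a factor $\sqrt{\log(1/\delta)}$ in the privacy term.
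\end{itemize}

The comparison shows that the randomness of the grouping is essential. Against worst-case data, two fixed components of $n/2$ agents each have the same round-dependent error, up to a constant, as a network with no private links.

\subsection{Related Work}

For $k=1$ the model is local differential privacy. Smith, Thakurta and Upadhyay \cite{STU} asked how much interaction it needs for convex optimization, and proved lower bounds for methods with local oracles. Dagan and Feldman \cite{DF} proved an exponential sample lower bound for arbitrary one-round protocols and left the case of several rounds open. Theorem~\ref{thm:rounds} covers that case for general convex functions, though not for linear classifiers.

For larger $k$ the model corresponds to federated learning with untrusted servers and record-level privacy. Its optimal error without a round limit was studied by Lowy and Razaviyayn \cite{LR}. Gao, Lowy, Zhou and Wright \cite{GLZW} reach the optimal error $\nu$ for nonsmooth functions in about $1/\nu$ rounds, and they leave a rigorous round lower bound open. In our range of parameters, Theorem~\ref{thm:fixed} shows that order $1/\nu$ is necessary for worst-case finite sums on equal groups. Theorem~\ref{thm:design} shows that the right order for i.i.d.\ data is $1/(\nu\sqrt k)$.

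Without privacy, Arjevani and Shamir \cite{AS} proved multi-round lower bounds for methods whose iterates obey a span condition. Lee, Lin, Ma and Yang \cite{LLMY} found a $\sqrt k$ speed-up for randomly allocated smooth, strongly convex functions, and showed it optimal up to logarithms among first-order methods. See \cite{WS} for related oracle bounds. The factor $\sqrt k$ is therefore familiar. These lower bounds do not cover agents that inspect their entire functions and send arbitrary messages. Learning from queries on $k$ samples at a time was studied in \cite{FG}.

Our protocol combines known tools: proximal averaging \cite{Yu}, accelerated stochastic approximation \cite{Lan}, and the stability of regularized minimizers \cite{SSSS,WWS}. The round lower bound builds on pointer chasing \cite{NW}, used for local privacy in \cite{JMR}, and on secret sharing \cite{Shamir}. Averaging over addresses that a party cannot distinguish goes back to \cite{BGKL}, and our comparison of executions follows the hybrid method of \cite{BBBV}. Random erasure rates play the role of the random biases in fingerprinting arguments \cite{DSSUV}. The lower bound on the privacy term uses the familiar van Trees approach, as in \cite{CCV}. It is proved here because we need it for fully interactive protocols with private outputs.

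\medskip
\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean and $\Ball$ is the closed unit ball of $\R^m$. For signed measures, $\|\cdot\|_1$ is the total mass of the absolute value, and $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C_0$ is a sufficiently large absolute constant.

\section{Problem Definition}

\subsection{Distributed Convex Optimization}

Agent $i\in\{1,\dots,n\}$ holds a convex $1$-Lipschitz function $f_i:\R^m\to\R$. Every agent wants an approximate solution of
\[
\min_{y\in\Ball} f(y),\qquad f=\frac1n\sum_{i=1}^nf_i .
\]
The functions are arbitrary unless we say otherwise. In the \emph{i.i.d.\ model} they are independent draws from an unknown distribution, and the objective $f$ is replaced by the population function $\E[f_1-f_1(0)]$.

\subsection{Public-Private Communication Networks}

The private network $\Gp$ has components $\mathrm V_1,\dots,\mathrm V_q$ of sizes $n_1\ge\dots\ge n_q$. Isolated agents are allowed. Write
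\[
w_c=\frac{n_c}{n},\qquad F_c=\frac1{n_c}\sum_{i\in\mathrm V_c}f_i .
\]

\noindent{\bf Standing Assumption.} (i) The private network is known to everyone, including the eavesdropper. Communication inside a component is secure and unlimited, and its members trust one another. (ii) In one \emph{round}, all components simultaneously broadcast a message. It may be any randomized function of the members' functions, the component's memory and the earlier broadcasts. (iii) After $R$ rounds, each component gives its members a point of $\Ball$. This output is not broadcast.
\medskip

The \emph{transcript} consists of all broadcasts and any public random coins. Private coins of different components are independent. Lower bounds for broadcasts apply to every public graph. Conversely, flooding implements one round on any connected public graph in a number of steps equal to its diameter.

\subsection{Differential Privacy and Computation Accuracy}

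\begin{definition}
A protocol is $(\epsilon,\delta)$-private if, whenever two inputs differ in one agent's function, the two laws $\cL,\cL'$ of the transcript satisfy $\cL(A)\le e^\epsilon\cL'(A)+\delta$ for all events $A$. Its \emph{error} is the supremum, over inputs and agents $i$, of $\E f(\hat y_i)-\min_{\Ball}f$, where $\hat y_i$ is the output of agent $i$. In the i.i.d.\ model the supremum is over distributions and agents.
\end{definition}

\begin{definition}
A \emph{$k$-design} is a probability distribution on private networks whose components have at most $k$ agents. The network is drawn independently of the data. The protocol may depend on it and must be private for each draw. The expectation in the error includes the draw.
\end{definition}

We study three least errors of $(\epsilon,\delta)$-private $R$-round protocols. The quantity $\cE_k$ is the infimum over all $k$-designs. The quantity $\cE_k^{\rm iid}$ refers to the i.i.d.\ model with $n/k$ components of size $k$. The quantity $\cE(\Gp)$ refers to arbitrary data on a fixed network $\Gp$.

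\section{Optimization over a Random Private Network}

\subsection{Distributed Computing Protocol}

For a parameter $\tau_c>0$, component $c$ forms the envelope
\begin{equation}\label{eq:env}
M_c(x)=\min_{u\in\Ball}\Big\{F_c(u)+\frac{\|u-x\|^2}{2\tau_c}\Big\},
\end{equation}
with minimizer $p_c(x)$. Let $M=\sum_cw_cM_c$ and $\kappa=2\sqrt{\ln(2/\delta)}/\epsilon$. The protocol uses Lan's accelerated stochastic approximation method AC-SA \cite{Lan}, whose guarantee is recalled in Appendix~\ref{app:upper}.

\begin{algorithm}[H]
\caption{Accelerated proximal averaging over private components}\label{alg}
\begin{enumerate}
\item All agents run identical copies of AC-SA on $M$ over $\Ball$ for $R$ steps.
\item When AC-SA asks for a gradient at $x$, each component $c$ broadcasts
\[
\frac{w_c}{\tau_c}\big(x-p_c(x)\big)+\mathcal N(0,s^2I_m),\qquad s=\frac{2\kappa\sqrt{2R}}n ,
\]
with fresh noise. The sum of the broadcasts is the gradient estimate.
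\item Let $\hat x$ be the result of AC-SA. Component $c$ outputs $p_c(\hat x)$.
\end{enumerate}
\end{algorithm}

A larger $\tau_c$ makes $M$ smoother but a worse proxy for $f$. When a component is a random sample of $k$ agents, the last step reduces the cost of this mismatch from order $\tau_c$ to order $\tau_c/k$.

\subsection{Computation Accuracy and Differential Privacy}

\begin{theorem}\label{thm:upper}
Let $k$ divide $n$, and let $R\ge1$, $0<\epsilon\le1$ and $0<\delta<1/2$. Partition the agents uniformly at random into components of size $k$. Then Algorithm~\ref{alg} with $\tau_c=\sqrt k/R$
\begin{itemize}
\item[(i)] is $(\epsilon,\delta)$-private, and
\item[(ii)] has error $\displaystyle\lesssim\frac1{\sqrt k}\Big(\frac1R+\frac{\kappa\sqrt m+k}{\sqrt n}\Big)$.
\end{itemize}
Error $3/\sqrt k$ is attainable without any broadcast. The same statements hold in the i.i.d.\ model with any fixed partition into components of size $k$.
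\end{theorem}

\section{A Lower Bound for All Protocols}

\subsection{Rounds and Computation Accuracy}

Let $\delta_0=(600n^3R^4)^{-1}$.

\begin{theorem}\label{thm:rounds}
Let $n\ge2k$ and $R\ge1$. Consider an $R$-round protocol on a $k$-design that satisfies one of the following:
\begin{itemize}
\item[(a)] it is $(\epsilon,\delta)$-private for some $\epsilon>0$ and $\delta\le\delta_0$, in which case put $\Gamma=e^\epsilon$;
\item[(b)] it broadcasts at most $\Gamma\ge1$ bits in total, that is, its broadcasts take at most $2^\Gamma$ values.
\end{itemize}
If $m\ge C_0k^2R^3\log(nR\Gamma)$, then its error is $\gtrsim1/(R\sqrt k)$. If the inputs are also required to have $L$-Lipschitz gradients, the error is $\gtrsim\min\{L/(kR^2),\,1/(R\sqrt k)\}$. Both bounds hold in the i.i.d.\ model as well.
\end{theorem}

For fixed $k$ and $R$, the number of agents may be exponentially large in $m$. Polynomially many additional agents therefore cannot replace rounds.

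\subsection{Discussion: Why a Group Cannot Look Ahead}

In the hard instance, an accurate output reveals a path through $R+1$ large pointer tables. Each pointer is a polynomial of degree at most $k$, and each agent holds one of its $2k$ evaluations. A group thus cannot follow even one pointer by itself. On the other hand, a wrong pointer disagrees with half of all the evaluations. An agent's function mainly tests a $1/(2k)$ fraction of the coordinates, and normalization produces the gap $1/(R\sqrt k)$.

It is not enough that no single group knows the next address. Different groups hold overlapping data, and private information retrieval \cite{CGKS} shows that such parties can sometimes jointly reveal an entry whose address none of them knows. We prevent this by erasing table entries independently for each agent, at rates that are themselves random. The law of a private transcript is then insensitive to almost every entry, even when all other entries are fixed. A hybrid argument concludes that the path advances by only one step per round.

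\section{Optimal Trade-offs}

\subsection{Designed Private Networks}

\begin{theorem}\label{thm:design}
Let $k$ divide $n$, and suppose $n\ge C_0k$, $R\ge1$, $0<\epsilon\le1$, $0<\delta\le\delta_0$ and $m\ge C_0k^2R^3\log(nR)$. Then
\[
\frac1{\sqrt k}\min\Big\{1,\frac1R+\frac1\epsilon\sqrt{\frac mn}\Big\}
\ \lesssim\ \cE_k\ \lesssim\
\frac1{\sqrt k}\min\Big\{1,\frac1R+\kappa\sqrt{\frac mn}\Big\}.
\]
The same bounds hold for $\cE_k^{\rm iid}$.
\end{theorem}

The best private network thus scales the whole trade-off curve of the local model by $1/\sqrt k$.

\subsection{Fixed Private Networks}

For a fixed network, define
\[
\beta=1-\frac{n_1}n,\qquad
\Lambda(z)=\frac1n\min_{0\le j\le q}\Big(z\sqrt j+\sum_{c>j}n_c\Big).
\]
The function $\Lambda$ balances the noise added by the $j$ largest components against the cost of ignoring the others.

\begin{theorem}\label{thm:fixed}
Let $\Gp$ be disconnected, and suppose $n\ge C_0$, $R\ge2$, $0<\epsilon\le1$, $0<\delta\le\delta_0$ and $m\ge C_0R^3\log(nR)$. Then
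\[
\frac\beta R+\Lambda\Big(\frac{\sqrt m}\epsilon\Big)\ \lesssim\ \cE(\Gp)\ \lesssim\ \frac\beta R+\Lambda\big(\kappa\sqrt m\big).
\]
\end{theorem}

\section{A Case Study}

Fix $k$ and $R\ge2$, and let $m\to\infty$ with $n=2km^2$, $\epsilon=1$ and $\delta=n^{-4}$. All privacy terms tend to zero. For large $m$, Theorems~\ref{thm:design} and~\ref{thm:fixed} give the following optimal errors, up to absolute constants.

\begin{center}
\begin{tabular}{llc}
\hline
Private network & Data & Optimal error\\
\hline
no private links & arbitrary & $1/R$\\
fixed groups of size $k$ & arbitrary & $1/R$\\
two fixed groups of size $n/2$ & arbitrary & $1/R$\\
random groups of size $k$ & arbitrary & $1/(R\sqrt k)$\\
fixed groups of size $k$ & i.i.d. & $1/(R\sqrt k)$\\
\hline
\end{tabular}
\end{center}

In this regime, reaching error $\nu$ in a constant number of rounds requires $k\gtrsim\nu^{-2}$. A random group of that size could already reach error $O(\nu)$ alone.

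\section{Conclusions}

For high-dimensional Lipschitz convex optimization, private components of size $k$ save a factor of order $\sqrt k$ in public rounds when they are drawn at random, and no design or protocol saves more. Against worst-case data, a fixed private network improves the round-dependent error by more than a constant only if one component contains almost all agents.

Two questions remain open here. We have not determined the optimal number of rounds below the stated dimension thresholds, and the privacy term is known only up to a factor $\sqrt{\log(1/\delta)}$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Preliminaries}

We use three standard facts.

\emph{(F1) Acceleration} \cite{Lan}. Let $M$ be convex with $L$-Lipschitz gradient. Suppose the gradient estimates are conditionally unbiased with mean squared error at most $\sigma^2$. After $R$ estimates, AC-SA returns $\hat x\in\Ball$ with $\E M(\hat x)-\min_\Ball M\lesssim L/R^2+\sigma/\sqrt R$.

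\emph{(F2) Gaussian composition} \cite{DRS,DR}. Suppose adaptively chosen vectors of Euclidean sensitivity $\Delta_r$ are released with noise $\mathcal N(0,s_r^2I)$, where $\sum_r\Delta_r^2/s_r^2\le\kappa^{-2}$ and $\epsilon\le1$. Then the releases are jointly $(\epsilon,\delta)$-private.

\emph{(F3) Envelopes.} The function $M_c$ is convex, and its gradient $(x-p_c(x))/\tau_c$ is $1/\tau_c$-Lipschitz. On $\Ball$ we have $F_c-\tau_c/2\le M_c\le F_c$.

\subsection{Proof of statement (i)}

The objective in \eqref{eq:env} is $1/\tau_c$-strongly convex. Replacing one member's function changes it by a $2/n_c$-Lipschitz function. The two minimizers therefore satisfy $\|p_c-p_c'\|^2/\tau_c\le(2/n_c)\|p_c-p_c'\|$, so
\begin{equation}\label{eq:stab}
\|p_c(x)-p'_c(x)\|\le2\tau_c/n_c .
\end{equation}
Hence each broadcast of that component has sensitivity $2/n$, whatever $\tau_c$ is. Over $R$ rounds, $\sum_r\Delta_r^2/s^2=\kappa^{-2}/2$. The other components see the changed function only through these broadcasts, so (F2) applies.

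\subsection{Proof of statement (ii)}

Write $\tau$ for the common value of the $\tau_c$. Compare two labeled partitions that differ by exchanging two agents. The point $\hat x$ depends only on the $R$ sums of broadcasts. Given the earlier sums, the next one is Gaussian with covariance $qs^2I$, and its two means differ by at most $4/n$. The total Kullback--Leibler divergence is at most $R(4/n)^2/(2qs^2)\le1/q$. By Pinsker's inequality, the two laws of $\hat x$ are within total variation distance $1/\sqrt q$.

A $1$-Lipschitz function $g$ varies by at most $2$ on $\Ball$. Together with \eqref{eq:stab}, this shows that the exchange changes $\E g(p_c(\hat x))$ by at most
\[
\Delta=2\tau/k+2/\sqrt q
\]
for every label $c$.

Let $c(i)$ be the label of the component of agent $i$. Exchanging agents $i$ and $j$ preserves the law of the partition and puts $j$ in component $c(i)$. Thus $\E f_j(\hat y_i)\le\E f_j(\hat y_j)+\Delta$. Averaging over $j$ gives
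\begin{equation}\label{eq:gen}
\E f(\hat y_i)\le\E\sum_cw_cF_c(p_c(\hat x))+\Delta\le\E M(\hat x)+\Delta .
\end{equation}
We have $\min_\Ball M\le\min_\Ball f$. Apply (F1) with $L=1/\tau$ and $\sigma^2=qms^2$. The error is
\[
\lesssim\frac1{\tau R^2}+\frac{\kappa\sqrt{qm}}n+\frac\tau k+\frac1{\sqrt q}.
\]
Substituting $\tau=\sqrt k/R$ and $q=n/k$ proves (ii).

Without broadcasts, take $\hat x=0$ and $\tau=\sqrt k$. Then \eqref{eq:gen} holds with $\Delta=2\tau/k$, and $M(0)\le\min_\Ball f+1/(2\tau)$. The error is at most $3/\sqrt k$.

In the i.i.d.\ model, subtract constants so that $f_i(0)=0$. Replace a member of component $c$ by an independent draw instead of exchanging two agents. The same stability bound shows that the expected population value at $p_c(\hat x)$ is at most $\E M_c(\hat x)+\Delta$. By symmetry $\E M_c(\hat x)=\E M(\hat x)$. The expected minimum of the empirical average is at most the population minimum, so the same estimates follow. \qed

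\section{Proof of Theorem \ref{thm:rounds}}\label{app:rounds}

\subsection{Preliminaries}

Only finitely many input functions occur in each of our lower bounds. Every message kernel therefore has a density with respect to its sum over these inputs, and we write as if messages were discrete. Public coins are treated as a message of round $0$.

Let $x_c$ be the input of component $c$. Let $A_c(t_{\le r},x_c)$ be the probability that it sends its part of the partial transcript $t_{\le r}$ when it is fed the other parts. Up to the factor for the public coins,
\begin{equation}\label{eq:fact}
\mathbb P(t_{\le r}\mid x_1,\dots,x_q)=\prod_cA_c(t_{\le r},x_c).
\end{equation}
Suppose the $x_c$ are independent. By \eqref{eq:fact} they remain independent given the transcript. Moreover, given $t_{<r}$, the messages of round $r$ are independent, and component $c$ uses the kernel
\begin{equation}\label{eq:kernel}
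\sQ_{c,r}(t_{c,r}\mid t_{<r})=\frac{\E A_c(t_{\le r},x_c)}{\E A_c(t_{<r},x_c)} .
\end{equation}
We use a fixed default law when the denominator is zero. \emph{This kernel depends only on the law of $x_c$.} The same is true of the law of the output of component $c$ given the transcript.

\subsection{The hard functions}

Fix an integer $1\le d\le n$, and put $K=2d$ and $T=R+1$. Some agents are \emph{active} and have a \emph{type} in $\{1,\dots,K\}$. The others hold the zero function. We assume that \emph{each component contains at most $d$ distinct types}.

Choose a prime $B$ between $B_0=(720\,\Gamma n^3R^4)^4$ and $2B_0$, so that $B>K$. Let $\cV$ be the set of polynomials of degree at most $d$ over $\mathbb F_B$. Two distinct members of $\cV$ differ at no fewer than $K/2$ of the points $1,\dots,K$. Prescribing values at up to $d$ points leaves at least $B$ members.

Let $\gamma=1/(64T)$. Choose unit vectors $\phi(u)$ and $\phi(u,z)$ in $\R^b$, for $u\in\cV$ and $z\in\mathbb F_B$, whose pairwise inner products have absolute value at most $\gamma$. Normalized random sign vectors and Hoeffding's inequality show that $b=\lceil4\gamma^{-2}\ln(2B^{d+2})\rceil$ suffices. The vectors $\psi^\pm(u,z)=\frac12(\phi(u)\pm\phi(u,z))$ have norm at most one, and
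\begin{equation}\label{eq:ip}
\Big|\langle\psi^-(u,z),\psi^+(u',z')\rangle-\tfrac14\mathbf 1\{u=u',\ z\ne z'\}\Big|\le\gamma .
\end{equation}

We use $KTb\lesssim d^2R^3\log(nR\Gamma)$ coordinates of $\R^m$, divided into blocks $y_{a,j}\in\R^b$ for $a\le K$ and $j\le T$. A \emph{path} is a sequence $p\in\cV^T$, with the convention $p_0=0$. Define $\Phi(p)\in\Ball$ by
\[
\Phi(p)_{a,j}=\frac{\psi^+(p_{j-1},p_j(a))}{\sqrt{KT}},
\]
with any unused coordinates equal to zero. Let $\mathtt D$ be the convex hull of these points. For $y\in\R^m$, write its projection onto $\mathtt D$ as $\bar y=\sum_p\lambda_p(y)\Phi(p)$, using a fixed measurable choice of probability weights $\lambda_p(y)$.

A \emph{table} $\Theta$ assigns to each entry $\se=(j,u)\in\{1,\dots,T\}\times\cV$ a polynomial $P_\se\in\cV$ and a rate $\rho_\se\in[0,1]$. Given $\Theta$, draw independent bits $Z_{i,\se}$ with mean $\rho_\se$. An active agent $i$ of type $a$ holds $f_i=\frac12(g_i+\mathrm{dist}(\cdot,\mathtt D))$, where
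\[
g_i(y)=\frac1{\sqrt T}\sum_{j=1}^T\max\Big(\{0\}\cup\big\{\langle\psi^-(u,P_{j,u}(a)),y_{a,j}\rangle:\ Z_{i,(j,u)}=1\big\}\Big).
\]
Both $g_i$ and $f_i$ are convex and $1$-Lipschitz. Given $\Theta$, the agents' inputs are independent. The law of a component's input depends on the polynomials only through their values at the types it contains. We write $\cL_\Theta$ for the law of the transcript and $\sQ^\Theta_{c,r}$ for the kernels \eqref{eq:kernel}.

A path $v$ is \emph{planted} in $\Theta$ if entry $(j,v_{j-1})$ equals $(v_j,1)$ for every $j$.

\begin{lemma}\label{lem:gap}
Let $v$ be planted. Let $f$ be an average of such functions in which each type has total weight $\omega/K$ and the remaining weight is on the zero function. Then for every $y\in\Ball$,
\[
f(y)-\min_\Ball f\ge\frac{\omega}{16\,T\sqrt K}\Big(\frac34-\lambda_v(y)\Big).
\]
\end{lemma}

\begin{proof}
At $\Phi(v)$ the indicator in \eqref{eq:ip} vanishes for every term of $g_i$. Hence $f(\Phi(v))\le\omega\gamma/(2\sqrt K)$.

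Planted entries are never erased. For an agent of type $a$, it follows that
\[
2f_i(y)\ge g_i(\bar y)\ge\ell_a(\bar y),\qquad
\ell_a(y):=\frac1{\sqrt T}\sum_j\langle\psi^-(v_{j-1},v_j(a)),y_{a,j}\rangle .
\]
If $p\ne v$, consider the first $j$ with $p_j\ne v_j$. There the indicator in \eqref{eq:ip} equals one for at least half of the types. So every path satisfies
\[
\frac1K\sum_a\ell_a(\Phi(p))\ge\frac1{T\sqrt K}\Big(\frac18\mathbf 1\{p\ne v\}-T\gamma\Big).
\]
Averaging with the weights $\lambda_p(y)$ gives
\[
f(y)-f(\Phi(v))\ge\frac\omega{2T\sqrt K}\Big(\frac{1-\lambda_v(y)}8-2T\gamma\Big).
\]
Since $2T\gamma=1/32$, this is the claim.
\end{proof}

\subsection{Most entries have little influence}

Call an entry \emph{random} if its polynomial is uniform in $\cV$ and its rate is uniform in $(0,1)$, independently of each other and of everything else. Let $\Theta[\se\leftarrow v']$ be the table in which entry $\se$ is replaced by $(v',1)$. Put $\eta=(144n^2R^4)^{-1}$.

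\begin{lemma}\label{lem:infl}
Let $U$ be a set of at least $B$ entries. Let the entries of $\Theta$ in $U$ be random and the others fixed. If $\se\in U$ and $v'\in\cV$ are uniform and independent, then
\[
\E\,\TV\big(\cL_\Theta,\cL_{\Theta[\se\leftarrow v']}\big)\le\eta .
\]
\end{lemma}

\begin{proof}
The measure $\cL_\Theta$ is a polynomial in $\rho_\se$, and at $\rho_\se=0$ it does not depend on $P_\se$. Compare both laws with this common one. Each distance is at most half the integral of $\|\partial\cL/\partial\rho_\se\|_1$ over $\rho_\se\in(0,1)$, taken at the polynomial $P_\se$ or $v'$. Both polynomials are uniform. The expectation in the lemma is therefore at most
\[
\E\big\|\partial\cL_\Theta/\partial\rho_\se\big\|_1\le\sum_i\E\, x_{i,\se},
\]
where
\[
x_{i,\se}=\big\|\cL_\Theta(\cdot\mid Z_{i,\se}=1)-\cL_\Theta(\cdot\mid Z_{i,\se}=0)\big\|_1 .
\]
Let $\sigma_\se=\sqrt{\rho_\se(1-\rho_\se)}$. We will use $\E\sigma_\se^{-3/2}=\int_0^1(\rho(1-\rho))^{-3/4}d\rho<8$.

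\emph{Case (a).} Fix $\Theta$ and $i$, and condition on all bits except $Z=(Z_{i,\se})_{\se\in U}$. By convexity of the norm, it suffices to bound $\sum_\se x_{i,\se}$ under each such conditioning. Let $\cL^z$ be the law of the transcript when $Z=z$. Any two values of $z$ give adjacent inputs. Privacy therefore gives a decomposition
\[
\cL^z=h_z\cL^0+\mathcal R^z,\qquad 0\le h_z\le\Gamma,\quad \mathcal R^z\ge0,\quad\|\mathcal R^z\|_1\le\delta .
\]
The variables $\xi_\se=(Z_{i,\se}-\rho_\se)/\sigma_\se$ are centered and orthonormal. They satisfy $x_{i,\se}=\sigma_\se^{-1}\|\E_Z\xi_\se\cL^Z\|_1$ and $\sigma_\se^{-1}\E|\xi_\se|=2$. For each transcript $t$, Bessel's inequality gives
\[
\sum_\se\big(\E_Z\xi_\se h_Z(t)\big)^2\le\mathrm{Var}\,h_Z(t)\le\Gamma^2/4 .
\]
Apply Cauchy--Schwarz and integrate over $\cL^0$ to obtain
\[
\sum_{\se\in U}x_{i,\se}\le\frac\Gamma2\Big(\sum_\se\sigma_\se^{-2}\Big)^{1/2}+2\delta|U|
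\le\frac\Gamma2\Big(\sum_\se\sigma_\se^{-3/2}\Big)^{2/3}+2\delta|U| .
\]
Now average over $\Theta$, use Jensen's inequality, and divide by $|U|$. This yields
\[
\sum_i\E\, x_{i,\se}\le2n(\Gamma B^{-1/3}+\delta)\le\Big(\frac1{360}+\frac1{300}\Big)\frac1{n^2R^4}\le\eta .
\]

\emph{Case (b).} Fix $\Theta$ and $i$. Let $I_\se$ be the mutual information, in nats, between $Z_{i,\se}$ and the transcript. The bits are independent, so $\sum_\se I_\se\le\Gamma$. Pinsker's inequality gives $I_\se\ge2\sigma_\se^4x_{i,\se}^2$. Since also $x_{i,\se}\le2$, we get $x_{i,\se}\le\sqrt2\,\sigma_\se^{-1}(I_\se/2)^{1/4}$. H\"older's inequality and $(\E\sigma_\se^{-4/3})^{3/4}\le4$ give
\[
\sum_i\E\, x_{i,\se}\le5n(\Gamma/B)^{1/4}\le\eta . \qedhere
\]
\end{proof}

\subsection{One step per round}

Let all entries of $\Theta^0$ be random, and let $v$ be an independent uniform path. Define
\[
\Theta^j=\Theta^{j-1}[(j,v_{j-1})\leftarrow v_j],\qquad j=1,\dots,T .
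\]
The agents' functions are drawn from $\Theta^T$, in which $v$ is planted.

\begin{lemma}\label{lem:hide}
The output $\hat y$ of any component satisfies $\E\lambda_v(\hat y)\le1/2$.
\end{lemma}

\begin{proof}
Given $(\Theta^0,v)$, let $\cI$ be the law of an \emph{ideal} transcript, in which round $r$ is generated by the kernels $\sQ_{c,r}^{\Theta^r}$. Its first $r$ rounds do not depend on $v_{r+1},\dots,v_T$. We first show that
\begin{equation}\label{eq:ideal}
\E\,\TV(\cL_{\Theta^T},\cI)\le1/4 .
\end{equation}

\emph{Step 1: a common part.} Let $\mu_r$ be the sub-probability measure on $r$-round transcripts obtained by using, in each round $l\le r$, the pointwise minimum $\min_{l\le j\le T}\sQ_{c,l}^{\Theta^j}$ for each component $c$. On $r$-round transcripts,
\begin{equation}\label{eq:dom}
\mu_r\le\cI\qquad\text{and}\qquad\mu_r\le\cL_{\Theta^j}\quad\text{for all }j\ge r .
\end{equation}
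In particular, $\TV(\cL_{\Theta^T},\cI)\le1-\|\mu_R\|_1$.

The minimum of a finite sequence of probability measures has a mass deficit no larger than the sum of the total variation distances between consecutive terms. Summing the deficits over components and rounds gives
\begin{equation}\label{eq:loss}
1-\|\mu_R\|_1\le\sum_c\ \sum_{1\le r\le j\le R}\int\TV\big(\sQ^{\Theta^j}_{c,r}(\cdot\mid t),\sQ^{\Theta^{j+1}}_{c,r}(\cdot\mid t)\big)\,d\mu_{r-1}(t).
\end{equation}
There are at most $nR^2$ terms. It suffices to bound the expectation of each by $3\sqrt\eta=1/(4nR^2)$.

\emph{Step 2: indistinguishable addresses.} Fix $c$, $r$ and $j$. Let $W$ be the set of polynomials that agree with $v_j$ at all types present in component $c$. Then $|W|\ge B$. For $u\in W$ and an $(r-1)$-round transcript $t$, define
\[
D_u(t)=\TV\Big(\sQ^{\Theta^j}_{c,r}(\cdot\mid t),\ \sQ_{c,r}^{\Theta^j[(j+1,u)\leftarrow v_{j+1}]}(\cdot\mid t)\Big),
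\qquad
\bar D(t)=\frac1{|W|}\sum_{u\in W}D_u(t).
\]
The integrand in \eqref{eq:loss} is $D_{v_j}\le1$. By \eqref{eq:dom},
\begin{equation}\label{eq:split}
\int D_{v_j}\,d\mu_{r-1}\le\int D_{v_j}\mathbf 1\{\bar D\le\sqrt\eta\}\,d\cI+\cL_{\Theta^j}\{\bar D>\sqrt\eta\}.
\end{equation}

For the first term, condition on $\Theta^0$, on $W$, and on all $v_l$ with $l\ne j$. Then $v_j$ is uniform on $W$. The functions $D_u$ are determined, because $v_j$ enters $\Theta^j$ only as a stored polynomial, of which component $c$ sees only the values that define $W$. The first $r-1$ rounds of $\cI$ are also determined, because $j\ge r$. Averaging over $v_j$ replaces $D_{v_j}$ by $\bar D$. So the first term has expectation at most $\sqrt\eta$.

For the second term, we use a general inequality. For two joint laws $\pi\sQ$ and $\pi'\sQ'$, the triangle inequality through $\pi'\sQ'$ gives
\[
\int\TV(\sQ,\sQ')\,d\pi=\TV(\pi\sQ,\pi\sQ')\le2\,\TV(\pi\sQ,\pi'\sQ').
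\]
Hence
\[
\int D_u\,d\cL_{\Theta^j}\le2\,\TV\big(\cL_{\Theta^j},\cL_{\Theta^j[(j+1,u)\leftarrow v_{j+1}]}\big).
\]
Condition on $v_1,\dots,v_j$ and on all entries outside $U=\{j+1\}\times W$. The entries of $\Theta^j$ in $U$ are still random, and $v_{j+1}$ is independent and uniform. Lemma~\ref{lem:infl} gives $\E\int\bar D\,d\cL_{\Theta^j}\le2\eta$. By Markov's inequality, the second term of \eqref{eq:split} has expectation at most $2\sqrt\eta$. This proves \eqref{eq:ideal}.

\emph{Step 3: the output.} Apply the true output kernel of the component, under $\Theta^T$, to an ideal transcript. The ideal transcript does not depend on $v_T$, and the kernel depends on $v_T$ only through at most $d$ of its values. Given those values and the resulting output $\hat y$, the polynomial $v_T$ is uniform on at least $B$ candidates. Since $\lambda_v(\hat y)\le\sum_{p:\,p_T=v_T}\lambda_p(\hat y)$, we get $\E\lambda_v(\hat y)\le1/B$ in this experiment. By \eqref{eq:ideal}, the real expectation is at most $1/B+1/4\le1/2$.
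\end{proof}

\subsection{Completion of the proof}

Lemmas~\ref{lem:gap} and~\ref{lem:hide} show that every component has expected error at least
\begin{equation}\label{eq:master}
\frac{\omega}{64\,(R+1)\sqrt{2d}} .
\end{equation}

For a $k$-design, take $d=k$ and give each of the $2k$ types to $\lfloor n/(2k)\rfloor$ agents, so that $\omega\ge1/2$. In every draw of the network, each component contains at most $k$ types. The distribution of the inputs does not depend on the draw, so \eqref{eq:master} can be averaged over the design.

In the i.i.d.\ model, give each agent an independent uniform type. Given $\Theta^T$, the functions are then i.i.d. Lemma~\ref{lem:hide} applies conditionally on the types, and Lemma~\ref{lem:gap} applies to the population objective with $\omega=1$.

Finally, let $\tau$ be the value \eqref{eq:master}. The Moreau envelope $\min_{u\in\R^m}\{f_i(u)+\|u-y\|^2/(2\tau)\}$ is convex and $1$-Lipschitz, has a $1/\tau$-Lipschitz gradient, and lies between $f_i-\tau/2$ and $f_i$. Run a protocol for smooth inputs on these envelopes multiplied by $\min\{1,L\tau\}$. This is a protocol for the original inputs that still satisfies (a) or (b). The smooth protocol therefore has error at least $\min\{1,L\tau\}\,\tau/2$. \qed

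\section{Proof of Theorem \ref{thm:design}}

\subsection{A technical lemma}

Let $\theta\in\R^m$ have independent coordinates with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. Fix numbers $\alpha,b_1,\dots,b_q\in[0,1]$. Given $\theta$, draw independent vectors $X_i$ as follows. For $i\in\mathrm V_c$, with probability $b_c$ the vector $X_i$ has independent $\pm1$ coordinates with mean vector $\alpha\theta$. Otherwise $X_i=0$. Put
\[
f_i(y)=-\langle X_i,y\rangle/\sqrt m,\qquad h_c=\alpha b_cn_c .
\]

\begin{lemma}\label{lem:floor}
Let $m\ge100$, $\epsilon\le1$, $\delta\le n^{-2}$ and $\sum_ch_c^2\le m/\epsilon^2$. Let component $o$ satisfy $\alpha^2b_on_o\le1$. In any $(\epsilon,\delta)$-private protocol, with any number of rounds, its output $\hat y$ satisfies
\begin{equation}\label{eq:floor1}
\E\big[\|\theta\|-\langle\theta,\hat y\rangle\big]\ge\sqrt m/100 .
\end{equation}
For the finite-sum objective it satisfies
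\begin{equation}\label{eq:floor2}
\E\big[f(\hat y)-\min_\Ball f\big]\ge\frac1{100\,n}\sum_ch_c-\frac2n\Big(\sum_cb_cn_c\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$ and let $t$ be the transcript. The score $S_i$ of $X_i$ is centered and has norm at most $2\sqrt m$. It vanishes when $X_i=0$. Given $X_i\ne0$, it is centered with covariance at most $\frac43\alpha^2I$.

Put $Y_i(t)=\E[S_i\mid t]$, $\zeta_i^2=\E\|Y_i\|^2$ and $A=\langle Y_i(t),S_i\rangle$, so that $|A|\le4m$. The joint law of $(X_i,t)$ and the product of its marginals satisfy the privacy inequality in both directions. Write $\E'$ for expectation under the product law. Applying these inequalities to the positive and negative parts of $A$ gives, for $i\in\mathrm V_c$,
\[
\zeta_i^2=\E A\le\E'A+(e^\epsilon-1)\E'|A|+8\delta m\le3\epsilon\alpha b_c\,\zeta_i+8\delta m .
\]
Hence $\zeta_i\le3\epsilon\alpha b_c+3\sqrt{\delta m}$.

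The view of component $o$ consists of $t$ and its own inputs, and its output is a randomized function of this view. By \eqref{eq:fact}, the components' inputs are independent given $t$. The score of the view is therefore
\[
\sum_{i\in\mathrm V_o}S_i+\sum_{c\ne o}\sum_{i\in\mathrm V_c}Y_i .
\]
Terms from different components are orthogonal, since conditional independence makes their expected inner product equal to $\E\langle S_i,S_j\rangle=0$. The trace of the Fisher information is thus at most
\[
\tfrac43m+\sum_c\big(3\epsilon h_c+3n_c\sqrt{\delta m}\big)^2\le38m .
\]

The prior has Fisher information $4\pi^2$ per coordinate. The van Trees inequality \cite{GL} bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of its prior information and its expected Fisher information. With Jensen's inequality, the posterior mean $\bar\theta$ given the view satisfies
\[
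\E\|\theta\|^2-\E\|\bar\theta\|^2=\E\|\theta-\bar\theta\|^2\ge\frac{m}{38+4\pi^2}\ge\frac m{78}.
\]
Also $\mathrm{Var}\|\theta\|\le\mathrm{Var}(\|\theta\|^2)/\E\|\theta\|^2\le1/4$, and $\|\theta\|,\|\bar\theta\|\le\sqrt m/2$. It follows that
\[
\E\|\theta\|-\E\|\bar\theta\|\ge\frac{m/78-1/4}{\sqrt m}\ge\frac{\sqrt m}{100}.
\]
Since $\E\langle\theta,\hat y\rangle\le\E\|\bar\theta\|$, this proves \eqref{eq:floor1}.

Finally, $\sum_iX_i$ differs from $(\sum_ch_c)\theta$ by a vector of expected norm at most $(m\sum_cb_cn_c)^{1/2}$. This gives \eqref{eq:floor2}.
\end{proof}

\subsection{Proof of the theorem}

The upper bounds follow from Theorem~\ref{thm:upper}, because $k\le\sqrt m\le\kappa\sqrt m$.

For the lower bounds, Theorem~\ref{thm:rounds} gives order $1/(R\sqrt k)$. Next apply Lemma~\ref{lem:floor} with all $b_c=1$ and
\[
\alpha=\frac1{\sqrt k}\min\Big\{1,\frac1\epsilon\sqrt{\frac mn}\Big\}.
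\]
Its hypotheses hold for every network with components of size at most $k$, since $\sum_cn_c^2\le nk$. The input distribution does not depend on the network.

In the i.i.d.\ model, \eqref{eq:floor1} gives error at least $\alpha/100$. For finite sums, \eqref{eq:floor2} gives $\alpha/100-2/\sqrt n$. This is at least $\alpha/200$, because $\alpha\sqrt n\ge\sqrt{C_0}$. The larger of $\alpha$ and $1/(R\sqrt k)$ has the claimed order. \qed

\section{Proof of Theorem \ref{thm:fixed}}

\subsection{The lower bound}

The components can be divided into two classes, each with at least $\beta n/3$ agents. If $n_1\ge n/3$, take $\mathrm V_1$ as one class. Otherwise, add components to one class until it first has at least $n/3$ agents. Give type $1$ to $\lceil\beta n/3\rceil$ agents of one class, and type $2$ to equally many agents of the other. Then \eqref{eq:master} applies with $d=1$ and $\omega\ge2\beta/3$, and gives error $\gtrsim\beta/R$.

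Let $z=\sqrt m/\epsilon$. We claim that there are numbers $h_1\ge\dots\ge h_q\ge0$ with
\[
h_c\le n_c,\qquad\sum_ch_c^2\le z^2,\qquad\sum_ch_c\ge n\Lambda(z)/2 .
\]
If $\sum_cn_c^2\le z^2$, take $h_c=n_c$. Otherwise take $h_c=\min\{n_c,u\}$, with $u$ chosen so that $\sum_ch_c^2=z^2$. Let $j$ be the number of components larger than $u$, and let $D=\sum_{c>j}n_c$. Then $z^2\le ju^2+uD$, so $z\sqrt j\le ju+D=\sum_ch_c$. Hence $n\Lambda(z)\le z\sqrt j+D\le2\sum_ch_c$, as claimed.

Now reset $h_q$ to zero. Since $q\ge2$, the new sum $H$ is at least $n\Lambda(z)/4$. Apply Lemma~\ref{lem:floor} with $\alpha=1$, $b_c=h_c/n_c$ and $o=q$. The error is at least $H/(100n)-2\sqrt H/n$. This is $\gtrsim\Lambda(z)$, because $n\Lambda(z)\ge\min\{n,z\}\ge\sqrt{C_0}$.

\subsection{The upper bound}

Let $j$ attain the minimum in $\Lambda(\kappa\sqrt m)$. If $j=0$, the output $0$ suffices. Otherwise the components $c>j$ remain silent. Replacing $f$ by $\tilde f=\sum_{c\le j}w_cF_c$ costs at most $2\sum_{c>j}w_c$.

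Set $\tau_1=w_1/(\beta R)$, and $\tau_c=1/R$ for $2\le c\le j$. The function $M=\sum_{c\le j}w_cM_c$ has a $2\beta R$-Lipschitz gradient. Run steps 1 and 2 of Algorithm~\ref{alg} for $R-1$ rounds. By (F1) and (F3),
\begin{equation}\label{eq:fixedM}
\E M(\hat x)-\min_\Ball\tilde f\lesssim\frac\beta R+\frac{\kappa\sqrt{jm}}n .
\end{equation}

Component $1$ next minimizes
\[
\varphi(u)=w_1F_1(u)+\frac{\beta R}2\|u-\hat x\|^2
\]
over $\Ball$ internally. It takes $N$ projected subgradient steps, adding Gaussian noise of standard deviation $2\kappa\sqrt{2N}/n$ to each coordinate of each subgradient. In round $R$ it broadcasts the average iterate $\hat u$, which every agent outputs.

Each subgradient has sensitivity $2/n$. Each of the two phases thus contributes at most $\kappa^{-2}/2$ to the sum in (F2), so the protocol is private. For sufficiently large $N$, the standard stochastic subgradient bound gives
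\[
\E\big[\varphi(\hat u)-w_1M_1(\hat x)\big]\lesssim\frac{1+\beta R}{\sqrt N}+\frac{\kappa\sqrt m}n\lesssim\frac{\kappa\sqrt m}n .
\]

The function $\sum_{2\le c\le j}w_cF_c$ is $\beta$-Lipschitz, and $\beta r\le\beta Rr^2/2+\beta/(2R)$ for all $r$. Together with (F3), this gives
\[
\tilde f(\hat u)\le\varphi(\hat u)+\sum_{2\le c\le j}w_cM_c(\hat x)+\frac\beta R .
\]
Taking expectations and using \eqref{eq:fixedM} completes the proof. \qed

\end{document}
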